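# LOWER TAIL BEHAVIOUR FOR SUPREMA OF PINNED BROWNIAN SHEETS

Claude

*Autonomous unpublished manuscript*

Let $M_F$ be the supremum of the pinned Brownian sheet based on a continuous distribution function $F$ on $\mathbb R^k$, that is, the weak limit of the one-sided Kolmogorov–Smirnov statistic. For $k=2$ it is shown that, for every $F$ and all small $\lambda$, $-\log P\{M_F\le\lambda\}$ lies within absolute constant factors of the capacity

$$\inf\Big\{\int g^2\,dF:\ \int_{y\le x}g(y)\,dF(y)\ge\sqrt{F(x)}-\lambda\ \text{ for all }x\Big\}.$$

For $k=3$ this remains true up to the cube of the logarithm of the capacity, a factor that cannot be removed. For each $k\ge3$ the largest order over all $F$ is $\lambda^{-2}\log^{2k-3}(1/\lambda)$, and one explicit $F$ attains it. (For $k\ge4$ attainment uses the recent solution of the small ball problem for the Brownian sheet.) The bivariate result yields an almost sure lower limit law for the Kolmogorov–Smirnov statistic.

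**1. Introduction.** For a sample from a continuous univariate distribution function (d.f.) $F$, the one-sided Kolmogorov–Smirnov statistic $T_n=\sup_x\sqrt n\,(F_n(x)-F(x))$ has limiting tail $e^{-2\lambda^2}$. In $k\ge2$ dimensions $T_n$ still converges in law (Dudley, 1966), but its limit $M_F$ depends on $F$. Improving a bound of Kiefer (1961), Adler and Brown (1986) showed that for large $\lambda$

$$P\{M_F>\lambda\}\le C\lambda^{2(k-1)}e^{-2\lambda^2},$$

with a matching lower bound for regular $F$. The upper tail therefore feels $F$ only through a polynomial factor. They also proved that in two dimensions $M_F$ is stochastically largest for $G(x)=(x_1+x_2-1)^+$, and they found no counterpart of $G$ in higher dimensions.

Their comparison with $G$ holds at every level, and it leaves the most room at low levels. Put

$$\Psi_F(\lambda):=-\log P\{M_F\le\lambda\}.$$

If $F$ lives on the main diagonal, then $\Psi_F(\lambda)\sim2\log(1/\lambda)$ as $\lambda\to0$. On the other hand, $M_G$ is the largest rise of a Brownian bridge, so $\Psi_G(\lambda)$ has order $\lambda^{-2}$. What property of $F$ fixes its place between these extremes, and what is the extreme when $k\ge3$?

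Write $\operatorname{Cap}_F(\lambda)$ for the capacity displayed above. We shall show (Theorem 4.1) that for $k=2$ and small $\lambda$, with absolute constants and no condition on $F$ beyond continuity,

$$c\operatorname{Cap}_F(\lambda)\le\Psi_F(\lambda)\le C\operatorname{Cap}_F(\lambda).\tag{1.1}$$

Every order $\lambda^{-\alpha}$ with $0<\alpha\le2$ occurs. For $k=3$ the right side must be multiplied by $\log^3(e+\operatorname{Cap}_F(\lambda))$, and both sides are then attained. For $k\ge4$ our upper bound involves a second functional (Theorem 5.1), and we do not know whether the capacity could replace it. The bound does suffice to find the extreme case. For every $k\ge3$,

$$\sup_F\Psi_F(\lambda)\asymp\lambda^{-2}\log^{2k-3}(1/\lambda)\qquad(\lambda\to0),\tag{1.2}$$

and a natural extension of $G$ attains this order (Theorem 5.2). In Section 6 we use (1.1) to describe how small the bivariate $T_n$ becomes infinitely often.

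The closest earlier work concerns the unpinned sheet based on Lebesgue measure. Its lower tail was studied by Csáki, Khoshnevisan and Shi (2000), and Li and Shao (2004) found the order $\log^k(1/\lambda)$. For the *two-sided* supremum of that sheet $B_d$, with $d\ge2$ parameters,

$$-\log P\Big\{\sup_{[0,1]^d}|B_d|\le\lambda\Big\}\asymp\lambda^{-2}\log^{2d-1}(1/\lambda)\qquad(\lambda\to0).\tag{1.3}$$

This is due to Talagrand (1994) for $d=2$. For $d\ge3$ the upper estimate is due to Dunker, Kühn, Lifshits and Linde (1999), and the lower one appears in recent preprints [Bilyk, Neumayer and Ullrich (2026); Wengiel (2026), Corollary 1.4]. Thus (1.2) says that the worst one-sided problem behaves like the two-sided problem in one dimension fewer. We use (1.3) only for the lower estimate in (1.2).

Minimal energy problems are familiar in the study of Gaussian fields that stay on one side of a level [Bolthausen, Deuschel and Zeitouni (1995); Adler, Moldavskaya and Samorodnitsky (2014)]. So is the device of combining a shift with a small ball estimate [e.g., Feldheim, Feldheim and Nitzan (2021)]. The first inequality in (1.1) is a short argument in this tradition. The difficulty lies in the second, and it comes from the pinning. The capacity describes shifts of the *unpinned* sheet, and these are not available to the pinned one. For $F=G$, indeed, the only nonnegative Cameron–Martin function is zero. In Section 3 we build a shift that respects the pinning, and prove that the orthants it fails to protect lie close to a space of low dimension.

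We end with notation. By transforming coordinates we take $F$ to have uniform marginals on $I^k=[0,1]^k$, and we write $\mu$ for its measure. The relations $x\le y$, $x<y$ and the minimum $x\wedge y$ are coordinatewise. Then $M_F=\sup W_F$, where $W_F$ is the continuous centred Gaussian field with covariance $F(x\wedge y)-F(x)F(y)$. The Kiefer process $K_t(x)$ has this covariance multiplied by $s\wedge t$. Unless otherwise indicated, $c$, $C$ and $\lambda_0$ are positive constants depending only on $k$, and they may change from line to line.

**2. Three functionals and a first bound.** For $0\le g\in L^2(\mu)$ put $\bar g(x):=\int_{[0,x]}g\,d\mu$. Call $g$ *admissible* if $\lambda+\bar g\ge\sqrt F$ on $I^k$, and define

$$\operatorname{Cap}_F(\lambda):=\inf_{g\text{ admissible}}\int g^2\,d\mu,\qquad D_F(\lambda):=\inf_{g\ge0}\int\Big[g^2+\frac1{(\lambda+\bar g)^2}\Big]d\mu,\qquad R_F(\lambda):=\int\frac{d\mu}{F+\lambda^2}.$$

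Requiring $g\ge0$ does not change the capacity, since $g$ can be replaced by $|g|$. We drop the subscript when $F$ is fixed.

LEMMA 2.1. *Let $\nu$ range over finitely supported positive measures with $\mathcal E(\nu):=\iint F(x\wedge y)\,d\nu\,d\nu>0$. Then*

$$\operatorname{Cap}(\lambda)^{1/2}=\sup_\nu\ \mathcal E(\nu)^{-1/2}\Big[\int(\sqrt F-\lambda)\,d\nu\Big]^+.$$

PROOF. Put $g_\nu=\int1_{[0,x]}\,d\nu(x)$, so that $\|g_\nu\|^2=\mathcal E(\nu)$. For admissible $g$ we have $\int(\sqrt F-\lambda)\,d\nu\le\langle g,g_\nu\rangle$, which gives one inequality.

For the other, minimize $\mathcal E(\nu)-2\int(\sqrt F-\lambda)\,d\nu$ over $\nu\ge0$ carried by a fixed finite subset of $\{F>0\}$. At the minimum, $\bar g_\nu\ge\sqrt F-\lambda$ on that set and $\mathcal E(\nu)=\int(\sqrt F-\lambda)\,d\nu$. Hence $\|g_\nu\|$ does not exceed the supremum. Let the finite set increase to a dense one. Any weak limit point of the $g_\nu$ is admissible. ∎

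LEMMA 2.2. *For $0<\lambda\le\frac12$ and $A\ge1$,*

$$\tfrac1{12}\lfloor\log_2(1/\lambda)\rfloor\le\operatorname{Cap}(\lambda)\le2D(\lambda)\le4R(\lambda)\le4\lambda^{-2},\tag{2.1}$$

$$D(\lambda/A)\le A^2D(\lambda).\tag{2.2}$$

PROOF. Let $n=\lfloor\log_2(1/\lambda)\rfloor$. For $0\le i<n$, let $\nu$ give mass $2^i$ to a diagonal point at which $F=4^{-i}$. Then $\int(\sqrt F-\lambda)\,d\nu\ge n/2$ and $\mathcal E(\nu)=\sum2^{-|i-j|}\le3n$, which proves the first inequality.

Given $g\ge0$, let $b=\lambda+\bar g$ and $g'=g+1/b$. Since $b$ is nondecreasing, $\lambda+\bar g'\ge b+F/b\ge\sqrt F$. This proves the second inequality. The choice $g=(F+\lambda^2)^{-1/2}$ has $\lambda+\bar g\ge\lambda+Fg\ge1/g$, which proves the third. The remaining assertions are immediate. ∎

In low dimensions the first two functionals are equivalent. The proof uses the random sampling method of Clarkson and Shor (1989).

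LEMMA 2.3. *If $k\le3$ and $\lambda\le\frac12$, then $D(\lambda)\le C\operatorname{Cap}(\lambda)$. Consequently, for such $k$,*

$$\operatorname{Cap}(\lambda/A)\le CA^2\operatorname{Cap}(\lambda),\qquad A\ge1.\tag{2.3}$$

PROOF. Repeating a coordinate changes neither functional, so take $k=3$. Let $g$ be admissible and $b=\lambda+\bar g$, so that $F\le b^2$. Consider a Poisson process of intensity $tg\,d\mu$. Almost surely no two of its points agree in any coordinate. Call $x\in I^3$ *empty* if no point $y$ of the process has $y<x$, and call a maximal empty $x$ a *corner*. Every empty $x$ lies below a corner. Let $N_t$ be the number of corners.

We first claim that $N_t\le1+2n$, where $n$ is the number of minimal points of the process. As $v$ increases from $0$ to $1$, follow the planar corners determined by the projections $(y_1,y_2)$ of the points with $y_3<v$. Initially there is one. A nonminimal point changes nothing, and a minimal point creates at most two new ones. A corner $x$ projects to a planar corner at time $v=x_3$, and distinct corners have distinct projections. This proves the claim, and so

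$$EN_{t/2}\le1+t\int e^{-t\bar g/2}g\,d\mu.$$

An empty $x$ is a corner exactly when, for each $l$, either $x_l=1$ or some point $y$ has $y_l=x_l$ and $y_i<x_i$ for $i\ne l$. These witnesses are unique and distinct, and there are at most three. The Mecke formula therefore gives measures $\pi_0,\dots,\pi_3$, not depending on $t$, such that for $\phi\ge0$

$$E\sum_{\text{corners}}\phi(x)=\sum_{d=0}^3t^d\int\phi\,e^{-t\bar g}\,d\pi_d.$$

For $t\le1/\lambda$ we have $Fe^{-t\bar g/2}\le b^2e^{-t\bar g/2}\le Ct^{-2}$. Also, a fixed $x$ with $\bar g(x)\le1/t$ is empty with probability at least $1/e$. Hence

$$\mu\{\bar g\le1/t\}\le e\,E\sum_{\text{corners}}F(x)\le Ct^{-2}EN_{t/2}.$$

Multiply by $t^2$ and sum over $t=1,2,4,\ldots\le1/\lambda$. Since $\sum_tte^{-t\bar g/2}\le C/b$ and $b^{-2}\le1+4\sum_tt^21\{\bar g\le1/t\}$, we obtain

$$\int b^{-2}\,d\mu\le C\log(1/\lambda)+C\int gb^{-1}\,d\mu.$$

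By Cauchy–Schwarz and (2.1), the left side is at most $C\int g^2\,d\mu$. This proves the first assertion, and (2.3) follows from Lemma 2.2. ∎

We now prove the easier half of (1.1), in a form that will also serve in Section 6. Let $\kappa:=E(\min_{1\le t\le2}w_t)^+\in(0,1)$, where $w$ is standard Brownian motion.

THEOREM 2.1. *For every $k$, $F$ and $\lambda>0$,*

$$P\Big\{\min_{1\le t\le2}\sup_xK_t(x)\le\lambda\Big\}\le4\exp\{-\tfrac14\kappa^2\operatorname{Cap}(\lambda/\kappa)\}.$$

*In particular, $\Psi_F(\lambda)\ge c\operatorname{Cap}(\lambda/\kappa)$ for $\lambda\le\lambda_0$.*

PROOF. Let $Z_t(x)$ be the mass given to $[0,t]\times[0,x]$ by white noise on $[0,2]\times I^k$ with control measure $dt\,d\mu$. We may take $K_t=Z_t-FZ_t(\mathbf 1)$, which is independent of the Brownian motion $Z_t(\mathbf 1)$. That motion is negative throughout $[1,2]$ with probability $\frac14$. It is therefore enough to prove the bound for $Z$, without the factor $4$.

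For $\nu$ as in Lemma 2.1 let $\Gamma=\int(\min_{1\le t\le2}Z_t(x))^+\,d\nu(x)$, so that $E\Gamma=\kappa\int\sqrt F\,d\nu$. Shifting the noise by $\eta\in L^2(dt\,d\mu)$ changes $\Gamma$ by at most $\iint|\eta|g_\nu\,dt\,d\mu\le\|\eta\|\sqrt{2\mathcal E(\nu)}$. On the event in question, $\Gamma\le\lambda\nu(I^k)$. Gaussian concentration (Ledoux, 1996) bounds its probability by

$$\exp\Big\{-\Big(\Big[\int(\kappa\sqrt F-\lambda)\,d\nu\Big]^+\Big)^2\Big/4\mathcal E(\nu)\Big\}.$$

Now optimize over $\nu$. The last assertion follows from (2.1). ∎

For the opposite direction we shall need three known facts.

LEMMA 2.4. *Let $\xi$ be a standard Gaussian vector in a Euclidean space, and let $B,B'$ be closed, convex and symmetric.*

(a) $P\{\xi\in B\cap B'\}\ge P\{\xi\in B\}P\{\xi\in B'\}$.

(b) $P\{\xi+h\in B\}\ge e^{-\|h\|^2/2}P\{\xi\in B\}$ *for every vector $h$.*

(c) *If a seminorm $\|\cdot\|_*$ has kernel of codimension $d$ and is at most $5\sigma$ on $B$, then $P\{\xi\in B,\ \|\xi\|_*\le\sigma\}\ge11^{-d}P\{\xi\in B\}$.*

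PROOF. Part (a) is the theorem of Royen (2014). Part (b) follows from the Cameron–Martin formula and symmetry. For (c), comparison of volumes shows that $11^d$ translates of $U=\{\|\cdot\|_*\le\sigma\}$ cover $B$. The function $v\mapsto P\{\xi\in B\cap(v+U)\}$ is even and log-concave (Prékopa, 1973), so it is largest at $0$. ∎

**3. The basic construction.** Let $\Lambda(y):=1$ if $k=2$, and $\Lambda(y):=\log(e+y)$ if $k\ge3$. The central estimate of the paper is

THEOREM 3.1. *For $k\ge2$, every $F$ and $0<\lambda\le\frac12$,*

$$\Psi_F(\lambda)\le CD_F(\lambda)\,\Lambda(D_F(\lambda))^{2k-3}.$$

We derive it from a statement about finite sets. Let $S$ consist of $N$ points of $\mathbb R^k$, no two agreeing in any coordinate. An *orthant* is a set $Q=\{z\in S:z\le x\}$, and for each orthant we fix one such $x$. For $v\in\mathbb R^S$ write $v(A)=\sum_{z\in A}v(z)$. Let $\xi$ be a standard Gaussian vector in the hyperplane $\{v:v(S)=0\}$.

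PROPOSITION 3.1. *Let $a$ be a positive integer, let $\gamma:S\to[0,\infty)$, and put $\beta(z)=a+\sum_{y<z}\gamma(y)$. Suppose that*

$$J\ge\sum_z\big[\gamma(z)^2+\beta(z)^{-2}\big]+\log(e+N/a^2).$$

*Then, with $\Lambda=\Lambda(J)$,*

$$P\Big\{\max_Q\xi(Q)\le C\sqrt\Lambda\,a\Big\}\ge\exp(-C\Lambda^{2k-4}J).$$

Replacing $\gamma$ by $\gamma+1/\beta$ increases $\beta$ and at most triples the sum. We may therefore assume that $\gamma\ge1/\beta$. For $j\ge1$ put

$$s_j=2^ja,\qquad L_j=\{z:\beta(z)\le s_j\}.$$

Each $L_j$ is closed downwards in $S$. The *level* of $y$ is the least $j$ with $y\in L_j$.

For each level $j$ and each direction $l\in\{1,\dots,k\}$, carry out the following procedure separately. Place $\lceil s_j\gamma(y)\rceil$ tokens at every point $y$ of level $j$. This number is at most $2s_j\gamma(y)$, since $s_j\gamma(y)\ge1$. Visit the points $z\in S$ in decreasing order of $z_l$. If an unused token lies at some $y\le z$, use one such token and draw an *arrow* from $y$ to $z$, of weight $1/s_j$.

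Let $S_j$ be the set of heads of the arrows of level $j$, in all directions. Let $h(z)$ be the total weight of arrows with tail $z$, less the total weight of those with head $z$. Then $h(S)=0$. No arrow can enter an orthant, so

$$h(Q)=\text{total weight of the arrows leaving }Q\ \ge0.\tag{3.1}$$

A multiple of $h$ will be our shift. Let $r\ge1$ be least with $s_r\ge\sqrt N$, and for $1\le j\le r$ define

$$V_j=L_j\cup S_1\cup\dots\cup S_j,\qquad m_j=1+\frac{|V_j|}{s_j^2}+\frac{\gamma(L_j)}{s_j},\qquad\mathcal A_j=\{Q:h(Q)\le s_j/8\}.$$

Thus $\mathcal A_j$ consists of the orthants that the shift does not protect at scale $s_j$.

LEMMA 3.1. $\|h\|^2\le CJ$ *and* $\sum_{j\le r}m_j\le CJ$.

PROOF. Counting tokens gives

$$\sum_j|S_j|s_j^{-2}\le2k\sum_y\gamma(y)/\beta(y)\le CJ.\tag{3.2}$$

The arrows with tail $z$ weigh at most $2k\gamma(z)$. Those with head $z$ weigh at most $2k/s_j$, where $j$ is least with $z\in S_j$. This bounds $\|h\|^2$. Summing geometric series gives

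$$\sum_j\frac{|V_j|}{s_j^2}\le\frac43\Big(\sum_z\beta(z)^{-2}+\sum_j\frac{|S_j|}{s_j^2}\Big),\qquad\sum_j\frac{\gamma(L_j)}{s_j}\le2\sum_y\frac{\gamma(y)}{\beta(y)}.$$

Finally, $r\le CJ$. ∎

The complement of $V_j$ may contain almost all of $S$. The next lemma shows that the orthants in $\mathcal A_j$ have very little freedom there.

LEMMA 3.2. *The vectors $1_{Q\setminus V_j}$, $Q\in\mathcal A_j$, span a space of dimension at most $9m_j$.*

PROOF. Write $s,L,V$ for $s_j,L_j,V_j$. Say that $Q$ *cuts* $y\in L$ if $y\in Q$ and $y\le z$ for some $z\notin V\cup Q$. In that case $z_l>x_l$ for some $l$. Since $z$ received no arrow of level at most $j$, all the tokens at $y$ for direction $l$ were used before $z$ was visited. Their arrows have heads with $l$th coordinate above $z_l$, so they leave $Q$, and together they weigh at least $\gamma(y)$. By (3.1),

$$\gamma(\{y\in L:Q\text{ cuts }y\})\le s/8,\qquad Q\in\mathcal A_j.\tag{3.3}$$

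Next, given $z\notin V$, take a minimal $z'\le z$ outside $L$. Every point strictly below $z'$ belongs to $L$, and $\beta(z')>s$. Hence

$$\gamma(\{y\in L:y\le z\})\ge s-a\ge s/2,\qquad z\notin V.\tag{3.4}$$

Let $\rho$ be the dimension in question. Choose a nonsingular $\rho\times\rho$ submatrix of $(1_Q(z))$, with rows $Q\in\mathcal A_j$ and columns $z\notin V$. Mark the points $y\in L$ independently, with probabilities $1-e^{-4\gamma(y)/s}$. *Keep* a row if it cuts no marked point. Call a column *covered* if it lies above a marked point. By (3.3) and (3.4), each row is kept with probability at least $e^{-1/2}$, and each column is uncovered with probability at most $e^{-2}$.

If $y\le z$ is marked and $Q$ is kept, then $1_Q(z)=1_Q(y)$. So all columns above a given marked point agree on the kept rows. The kept rows are linearly independent, and therefore

$$\#\{\text{kept rows}\}\le\#\{\text{marked points}\}+\#\{\text{uncovered columns}\}.$$

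Taking expectations gives $(e^{-1/2}-e^{-2})\rho\le4\gamma(L)/s$. ∎

We now look inside $V=V_j$, still writing $s=s_j$ and $L=L_j$. Define $p:V\to L$ by $p(z)=z$ for $z\in L$. For other $z$, let $p(z)$ be the tail of some arrow of level at most $j$ with head $z$. Thus $p(z)\le z$. Each $Q\in\mathcal A_j$, with vertex $x$, is of one of two kinds.

Call $Q$ *low* if $x<y$ for some $y\in L$. Then $Q\subset L$ and $\gamma(Q)\le s$. Since $\gamma\ge1/s$ on $L$,

$$|Q|\le s^2.\tag{3.5}$$

If $Q$ is not low, define, for $\alpha\subset\{1,\dots,k\}$,

$$A_\alpha(x)=\{z\in V:p_l(z)>x_l\text{ for all }l\in\alpha\},\qquad\partial(x)=\{z\in V:p(z)\le x,\ z\not\le x\}.$$

Then $A_{\{1,\dots,k\}}(x)$ is empty, and this is what saves one dimension in (1.2). Inclusion–exclusion gives

$$1_Q=1_{Q\setminus V}+\sum_{|\alpha|\le k-1}(-1)^{|\alpha|}1_{A_\alpha(x)}-1_{\partial(x)}.\tag{3.6}$$

Each point of $\partial(x)$ is the head of an arrow that leaves $Q$ and has weight at least $1/s$. Hence

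$$|\partial(x)|\le s^2.\tag{3.7}$$

Call a family of sets $A_x\subset V'\subset V$, indexed by a set of points $x$, *simple* if the membership of each $z\in V'$ is determined by which of the $2k$ inequalities $z_l\le x_l$, $p_l(z)\le x_l$ hold. The low orthants, the $A_\alpha(x)$ and the $\partial(x)$ form simple families.

LEMMA 3.3. *Let $(A_x)$ be a simple family in a set of $n$ points, and let $\Pi$ be an orthogonal projection with $\|\Pi1_{A_x}\|\le s$ for all $x$. Then with probability at least $\frac12$,*

$$\max_x|\langle\xi,\Pi1_{A_x}\rangle|\le Cs\sqrt{\log(e+n/s^2)}.$$

PROOF. Let $n_l(x)\in[0,2n]$ count how many of the numbers $z_l,p_l(z)$ are at most $x_l$. Then $|A_x\triangle A_{x'}|\le\sum_l|n_l(x)-n_l(x')|$. So $(1+2kn/\varepsilon^2)^k$ Euclidean balls of radius $\varepsilon$ cover the vectors $\Pi1_{A_x}$. The covariance of $\xi$ is at most the identity. Apply Dudley's entropy bound (Ledoux, 1996) and Markov's inequality. ∎

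These facts will be combined in the following lemma. Its proof depends on the dimension, and is given in Section 4 for $k=2$ and in Section 5 for $k\ge3$.

LEMMA 3.4. *There is $C_0=C_0(k)$ with the following property. For each $j\le r$ there are a subspace $H_j\subset\mathbb R^S$ of dimension at most $C\Lambda^{2k-4}m_j$ and vectors $v_Q\in H_j$, $Q\in\mathcal A_j$, such that*

$$P\Big\{\max_{Q\in\mathcal A_j}|\langle\xi,1_Q-v_Q\rangle|\le\sigma_j\Big\}\ge e^{-Cm_j},\qquad\sigma_j:=C_0\sqrt\Lambda\,s_j.\tag{3.8}$$

PROOF OF PROPOSITION 3.1. Let $\mathcal A_{r+1}$ be the family of all orthants and $\sigma_{r+1}=2\sigma_r$. The families $\mathcal A_j$ increase with $j$. In the hyperplane, consider the symmetric convex sets

$$B_j=\{v:|v(Q)|\le2\sigma_i\text{ for all }Q\in\mathcal A_i,\ j\le i\le r+1\}.$$

The proof of Lemma 3.3, applied to all of $S$, gives $P\{\xi\in B_{r+1}\}\ge\frac12$ once $C_0$ is large enough.

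Fix $j\le r$ and intersect $B_{j+1}$ with the event in (3.8). On this intersection, $|v(Q)|\le4\sigma_j$ for $Q\in\mathcal A_j$. So the seminorm $\|v\|_*=\max_{Q\in\mathcal A_j}|\langle v,v_Q\rangle|$ is at most $5\sigma_j$ there. The part of the intersection on which $\|v\|_*\le\sigma_j$ lies in $B_j$. Parts (a) and (c) of Lemma 2.4 give

$$P\{\xi\in B_j\}\ge11^{-\dim H_j}e^{-Cm_j}P\{\xi\in B_{j+1}\}.$$

By Lemma 3.1, $P\{\xi\in B_1\}\ge\exp(-C\Lambda^{2k-4}J)$.

Put $\theta=32C_0\sqrt\Lambda$. The vector $h$ lies in the hyperplane, and $\theta^2\|h\|^2\le C\Lambda J\le C\Lambda^{2k-4}J$. By Lemma 2.4(b), the event $\{\xi+\theta h\in B_1\}$ also has probability at least $\exp(-C\Lambda^{2k-4}J)$. On this event,

$$\xi(Q)\le2\sigma_j-\theta h(Q),$$

where $j$ is least with $Q\in\mathcal A_j$. If $j=1$, the right side is at most $4C_0\sqrt\Lambda\,a$. If $j\ge2$, then $h(Q)>s_j/16$ and the right side is negative. ∎

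PROOF OF THEOREM 3.1. Choose $g\ge0$ with $\int[g^2+(\lambda+\bar g)^{-2}]\,d\mu<2D(\lambda)$. Let $S$ consist of the first $N$ terms of an i.i.d. sequence from $F$, and put $a=\lceil\lambda\sqrt N\rceil$ and $\gamma=g/\sqrt N$. Almost surely, by the Glivenko–Cantelli theorem, $N^{-1}\sum_{y\in S,\,y<x}g(y)\to\bar g(x)$ uniformly in $x$. The law of large numbers and (2.1) then show that $J=CD(\lambda)$ is allowed in Proposition 3.1 for all large $N$.

Fix such a sequence, with $F_N\to F$. The field $N^{-1/2}\xi(\{z\le x\})$ has covariance $F_N(x\wedge y)-F_N(x)F_N(y)$, so its finite-dimensional laws converge to those of $W_F$. Lower bounds for closed events pass to the limit. Letting a finite set of points $x$ increase to a dense one, we obtain

$$\Psi_F\big(C_1\lambda\sqrt{\Lambda(D(\lambda))}\big)\le CD(\lambda)\Lambda(D(\lambda))^{2k-4},\qquad\lambda\le\tfrac12.\tag{3.9}$$

Now write $\Lambda=\Lambda(D(\lambda))$ and $\lambda'=\lambda/(A\sqrt\Lambda)$, with $A\ge1$. By (2.2), $D(\lambda')\le A^2\Lambda D(\lambda)$, and hence $\Lambda(D(\lambda'))\le(2+2\log A)\Lambda$. Choose $A$ so that $C_1\sqrt{2+2\log A}\le A$, and apply (3.9) at $\lambda'$. ∎

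**4. The two-dimensional case.** In the plane the two bounds meet.

THEOREM 4.1. *There are absolute constants $c,C,\lambda_0>0$ such that, for every continuous bivariate $F$ and $0<\lambda\le\lambda_0$,*

$$\exp\{-C\operatorname{Cap}_F(\lambda)\}\le P\{M_F\le\lambda\}\le\exp\{-c\operatorname{Cap}_F(\lambda)\}.$$

This follows from Theorems 2.1 and 3.1 and Lemma 2.3, once Lemma 3.4 is proved for $k=2$. We avoid the logarithm in Lemma 3.3 by an elementary form of the shallow cuttings of Matoušek (1992).

LEMMA 4.1. *Let each of $n$ objects $z$ have an interval $[t_z,t_z')$ and a height $\eta_z$, and let $u$ be a positive integer. There are at most $1+2n/u$ sets, called containers, each of size at most $3u$, such that every set*

$$\{z:t_z\le x_1<t_z',\ \eta_z\le x_2\}\tag{4.1}$$

*with at most $u$ elements lies in a container.*

PROOF. As $x_1$ increases, the set of objects whose intervals contain $x_1$ undergoes at most $2n$ single insertions and deletions. (Order simultaneous changes arbitrarily.) Divide the resulting sequence of sets into runs of $u$ consecutive terms, the last run possibly shorter. The container of a run consists of the $2u$ lowest objects present at its start, or all of them if there are fewer, together with the objects inserted during the run.

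Suppose that a set (4.1) arising in this run includes an object outside the container. It then also includes all survivors among those $2u$ lowest objects, and there are more than $u$ of these. ∎

PROOF OF LEMMA 3.4 FOR $k=2$. Put $u=s^2$ and $n=|V|$. The low orthants have the form (4.1), with intervals $[z_1,\infty)$ and heights $z_2$. Next, $\partial(x)=\partial_1(x)\cup\partial_2(x)$, where

$$\partial_1(x)=\{z\in V:p_1(z)\le x_1<z_1,\ p_2(z)\le x_2\}$$

and $\partial_2(x)$ is defined with the coordinates exchanged. By (3.5) and (3.7), Lemma 4.1 applies to all three families.

For $l=1,2$, list $V$ in decreasing order of $p_l$ and divide the list into at most $1+n/u$ consecutive blocks of size at most $u$. Then $A_{\{l\}}(x)$ is a union of whole blocks and its intersection with one further block. We regard the blocks as containers too.

Let $H_j$ be spanned by the block indicators and the vectors of Lemma 3.2, so that $\dim H_j\le Cm_j$. For low $Q$ take $v_Q=0$. Otherwise let $v_Q$ be the part of (3.6) made up of $1_{Q\setminus V}$, $1_V$ and the whole blocks. Then $1_Q-v_Q$ is a signed sum of at most four indicators. Each is the indicator of a low orthant, of $\partial_1(x)$, of $\partial_2(x)\setminus\partial_1(x)$, or of a partial block.

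Sorted by type and container, these sets form at most $Cm_j$ simple families, each inside a set of at most $3u$ points. Apply Lemma 3.3 to each, with $\Pi$ the identity, and multiply the probabilities by Lemma 2.4(a). This gives (3.8) with $\Lambda=1$. ∎

The capacity is often easy to estimate, from above by $R_F$ and from below by Lemma 2.1.

EXAMPLE 1. Let $F(x)=x_1x_2$, so that $R_F(\lambda)\asymp\log^2(1/\lambda)$. Give mass $2^{i+j}$ to each of the $m$ points $(4^{-i},4^{-j})$ with $i,j\ge0$ and $i+j<\lfloor\log_2(1/\lambda)\rfloor$. Then $\mathcal E(\nu)\le9m$ and $\operatorname{Cap}\ge m/36$. Hence $\Psi_F(\lambda)\asymp\log^2(1/\lambda)$.

EXAMPLE 2. For $0<\theta\le1$ consider the Clayton d.f.

$$F_\theta(x)=\big[(x_1^\theta+x_2^\theta-1)^+\big]^{1/\theta},$$

which equals $G$ at $\theta=1$. By Genest and Rivest (1993), $\mu\{F_\theta\le u\}=u+(u^{1-\theta}-u)/\theta$, and so $R(\lambda)=O(\lambda^{-2\theta})$. Let $\delta=(2\lambda)^{2\theta}$, and take the points with $x_1^\theta=i\delta$ and $x_2^\theta=1-(i-1)\delta$, for $1\le i\le1/\delta$. Their orthants have measure $4\lambda^2$ and null intersections, so $\operatorname{Cap}\ge\lfloor1/\delta\rfloor/4$. Thus, with constants depending on $\theta$,

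$$\Psi_{F_\theta}(\lambda)\asymp\lambda^{-2\theta}.$$

REMARK 1. We have $\lambda^2D(\lambda)\ge\mu\{F=0\}$ and $\lambda^2R(\lambda)\to\mu\{F=0\}$. So a bivariate $F$ shares the order $\lambda^{-2}$ of $G$ if and only if $\mu\{F=0\}>0$.

REMARK 2. If $A^{-1}\le d\mu'/d\mu\le A$, then replacing $g$ by $g\,d\mu/d\mu'$ shows that $D_{F'}\le AD_F$. In the plane, therefore, such a change of measure preserves the order of $\Psi_F$.

REMARK 3. The simpler functional $R_F$ cannot replace the capacity in Theorem 4.1. Put mass $\lambda^2$ on the diagonal of $[0,\lambda^2]^2$ and the rest on the antidiagonal of $[\lambda^2,1]^2$. Then $R(\lambda)\asymp\lambda^{-2}$. Taking $g=\lambda^{-3/2}$ on the first piece and $g=0$ elsewhere gives $D(\lambda)\le1+2/\lambda$.

**5. Higher dimensions and a worst case.** Let $U_1,\dots,U_{k-1}$ be independent and uniform on $[0,1]$. Let $G_k$ be the d.f. obtained from

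$$(U_1,\dots,U_{k-1},\,-U_1-\dots-U_{k-1})$$

by making the last marginal uniform. Thus $G_2=G$.

THEOREM 5.1. *For $k\ge3$, every continuous $F$ and $\lambda\le\lambda_0$,*

$$c\operatorname{Cap}_F(\lambda/\kappa)\le\Psi_F(\lambda)\le CD_F(\lambda)\log^{2k-3}(e+D_F(\lambda)).$$

*For $k=3$, moreover,*

$$c\operatorname{Cap}_F(\lambda)\le\Psi_F(\lambda)\le C\operatorname{Cap}_F(\lambda)\log^3(e+\operatorname{Cap}_F(\lambda)).\tag{5.1}$$

THEOREM 5.2. *For $k\ge3$ and $\lambda\le\lambda_0$, with the supremum taken over continuous $F$,*

$$c\lambda^{-2}\log^{2k-3}(1/\lambda)\le\Psi_{G_k}(\lambda)\le\sup_F\Psi_F(\lambda)\le C\lambda^{-2}\log^{2k-3}(1/\lambda).$$

In view of (2.1), the diagonal distribution attains the left side of (5.1), and $G_3$ attains the right side. In particular, Theorem 4.1 fails in every dimension above two.

Theorem 5.1 and the last inequality of Theorem 5.2 follow from Sections 2 and 3 once Lemma 3.4 is proved for $k\ge3$. For this we use a truncated version of the range tree of Bentley (1980).

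LEMMA 5.1. *Let a set of $n$ points carry $d\ge1$ linear orders, and let $q,w$ be positive integers with $n<2^qw$. There is a family of at most $q^{d-1}n/w$ subsets with the following property. Every intersection of $d$ initial segments, one from each order, is a disjoint union of members of the family and a remainder of at most $dq^{d-1}w$ points.*

PROOF. For $d=1$ take the consecutive full blocks of size $w$. For $d>1$ and each $0\le i<q$, divide the first order into consecutive full blocks of size $2^iw$. Within each block, apply the inductive hypothesis to the other $d-1$ orders. This produces at most $q\cdot q^{d-2}n/w$ sets. An initial segment of the first order is a disjoint union of at most $q$ blocks and fewer than $w$ further points. So the remainder has at most $w+q(d-1)q^{d-2}w\le dq^{d-1}w$ points. ∎

PROOF OF LEMMA 3.4 FOR $k\ge3$. Put $u=s^2$ and $n=|V|$. By Lemma 3.1, $n/u\le CJ$. So there is a positive integer $q\le C\Lambda$ with $2^q>2kq^kn/u$.

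Fix $\alpha$ with $1\le d=|\alpha|\le k-1$. The sets $A_\alpha(x)$ are intersections of initial segments in the orders of decreasing $p_l$, $l\in\alpha$, with ties broken arbitrarily. Let $w=\lfloor u/(kq^{d-1})\rfloor$. If $w\ge1$, then $n<2^qw$. Lemma 5.1 then gives a subspace $H^\alpha$ that comes within Euclidean distance $s$ of every $1_{A_\alpha(x)}$ and satisfies

$$\dim H^\alpha\le2kq^{2d-2}n/u\le C\Lambda^{2k-4}m_j.$$

If $w=0$, then $H^\alpha=\mathbb R^V$ has the same two properties.

Let $H_j$ be spanned by these spaces, by $1_V$, and by the vectors of Lemma 3.2. For low $Q$ take $v_Q=0$. Otherwise form $v_Q$ from (3.6) by omitting $1_{\partial(x)}$ and projecting each $1_{A_\alpha(x)}$, $\alpha\ne\emptyset$, onto $H^\alpha$.

The errors come from $2^k$ families: the low orthants, the sets $\partial(x)$, and the components of $1_{A_\alpha(x)}$ orthogonal to $H^\alpha$. Lemma 3.3 applies to each, and $\log(e+n/u)\le C\Lambda$. Lemma 2.4(a) now gives (3.8), since $m_j\ge1$. ∎

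To bound $\Psi_{G_k}$ from below we must turn a one-sided constraint into a two-sided one. The rotation in the next proof is borrowed from Milman and Pajor (2000).

LEMMA 5.2. *Let $Y(x,r)$ be a continuous centred Gaussian field, with $x$ in the torus $\mathbb R^d/\mathbb Z^d$ and $r$ in a compact interval. Suppose that its law is invariant under translations of $x$, and that $\int Y(x,r)\,dx=0$ for all $r$. Then for $t>0$,*

$$P\{\sup Y\le t\}^2\le P\{\sup|Y|\le\sqrt2\,t\}.$$

PROOF. Let $Y'$ be an independent copy of $Y$. Then $(Y'\pm Y)/\sqrt2$ are also independent copies of $Y$. So the left side equals $E\psi(Y')$, where

$$\psi(f)=P\{|Y|\le\sqrt2\,t-f\text{ everywhere}\}.$$

The function $\psi$ is log-concave, because Gaussian measures are, and it is invariant under translations of $x$. Hence $\psi(f)\le\psi(f_n)$, where $f_n$ is the average of the translates of $f$ by the grid of mesh $1/n$. For $f=Y'$ these averages tend uniformly to zero. Thus $\psi(Y')\le\psi(0)$. ∎

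PROOF OF THEOREM 5.2. Only the first inequality remains. Let $d=k-1$, let $Z$ be standard white noise on $I^d$, and put $Z^0(\phi)=Z(\phi)-Z(1)\int_{I^d}\phi$. For $r\ge0$ let

$$\Delta_r=\Big\{y\in\mathbb R^d:y\le0,\ \sum_ly_l\ge-r\Big\}.$$

The orthants for $G_k$ correspond to the sets $(x+\Delta_r)\cap I^d$. So $M_{G_k}$ is distributed as the supremum $M$ of $Z^0$ over their indicators, with $x\in\mathbb R^d$ and $r\ge0$. For $0\le r\le d$ define

$$\phi_{x,r}(y)=\sum_{n\in\mathbb Z^d}1_{\Delta_r}(y-x-n),\qquad Y(x,r)=Z^0(\phi_{x,r}).$$

At most $(d+2)^d$ terms of the sum are nonzero on $I^d$, so $\sup Y\le(d+2)^dM$. For fixed $r$, the functions $\phi_{x,r}$ are translates of one another on the torus. Their average over $x$ is a constant, which $Z^0$ annihilates. Hence Lemma 5.2 applies to $Y$.

For $x\in I^d$ and $\varepsilon\in\{0,1\}^d$, put $x^\varepsilon=(\varepsilon_lx_l)_l$ and $r^\varepsilon=\sum_l\varepsilon_lx_l$. Then $x^\varepsilon+\Delta_{r^\varepsilon}=\{y\le x^\varepsilon:\sum_ly_l\ge0\}$. The alternating sum of the indicators of these sets is $1_{(0,x]}$. Periodizing, we find

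$$Z^0(1_{(0,x]})=\sum_\varepsilon(-1)^{d-|\varepsilon|}Y(x^\varepsilon,r^\varepsilon).$$

Consequently,

$$P\{M\le\lambda\}^2\le P\Big\{\sup_x|Z^0(1_{(0,x]})|\le C\lambda\Big\}\le\frac{P\{\sup|B_d|\le2C\lambda\}}{P\{|Z(1)|\le C\lambda\}},$$

where the last step uses the independence of $Z^0$ and $Z(1)$. The denominator has order $\lambda$, and $2d-1=2k-3$. So (1.3) completes the proof. ∎

**6. A lower limit theorem.** Adler and Brown used their upper tail bounds to determine how large $T_n$ is infinitely often. Since $T_n\ge0$, the companion question is how closely it approaches zero. [For lower functions of the univariate empirical process, see Lifshits and Shi (2004).] In two dimensions the answer takes the same form for every $F$, provided that $T_n$ is measured on the capacity scale.

THEOREM 6.1. *There are absolute constants $c,C>0$ such that, for every continuous bivariate $F$, almost surely*

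$$c\le\limsup_{n\to\infty}\frac{\operatorname{Cap}_F(T_n)}{\log\log n}\le C.$$

Examples 1 and 2 give at once

COROLLARY 6.1. *For the uniform distribution on the square, $\limsup\log(1/T_n)/\sqrt{\log\log n}$ is almost surely positive and finite. For $F_\theta$, $0<\theta\le1$, the same is true of $\liminf(\log\log n)^{1/(2\theta)}T_n$.*

PROOF OF THEOREM 6.1. We use the embedding of Dudley and Philipp (1983), in the form given by Adler and Brown (1986, Theorem 5.1). For each $\tau>0$ there is, on a suitable probability space, a Kiefer process such that

$$\Big|T_n-n^{-1/2}\sup_xK_n(x)\Big|=o((\log n)^{-\tau})\quad\text{a.s.}\tag{6.1}$$

By Lemma 2.1, $\operatorname{Cap}^{1/2}$ is convex and nonincreasing. It is finite, and hence continuous, on $(0,\infty)$. By (2.1), for all large $y$ we can choose $\lambda(y)$ with

$$\operatorname{Cap}(\lambda(y))=y,\qquad2^{-12y-1}\le\lambda(y)\le2y^{-1/2}.\tag{6.2}$$

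First let $\lambda_j=\lambda(A\log j)$. Brownian scaling, Theorem 2.1 and (2.3) give, for large $j$,

$$P\Big\{\sup_xK_t(x)\le3\cdot2^{j/2}\lambda_j\text{ for some }t\in[2^j,2^{j+1}]\Big\}\le4j^{-cA}.$$

This is summable if $A$ is a large absolute constant. So eventually $n^{-1/2}\sup K_n\ge2\lambda_j$ for $2^j\le n\le2^{j+1}$. By (6.2), $\lambda_j$ exceeds a fixed negative power of $j$. Taking $\tau$ large in (6.1), we get $T_n\ge\lambda_j$ eventually. Hence $\operatorname{Cap}(T_n)\le A\log j\sim A\log\log n$.

For the other inequality, let $n_j=2^{j^2}$ and now put $\lambda_j=\lambda(\varepsilon\log j)$. By Theorem 4.1 and (2.3), a small absolute $\varepsilon$ ensures that $P\{M_F\le\lambda_j/2\}\ge1/j$ for large $j$. The independent events

$$\Big\{\sup_x\big(K_{n_j}(x)-K_{n_{j-1}}(x)\big)\le\sqrt{n_j}\,\lambda_j/2\Big\}$$

therefore occur infinitely often. By Markov's inequality and the Borel–Cantelli lemma, $\sup|K_{n_{j-1}}|\le j^2\sqrt{n_{j-1}}$ eventually, and this bound is $o(\sqrt{n_j}\,\lambda_j)$ by (6.2). Using (6.1) again, $T_{n_j}\le\lambda_j$ infinitely often. For these $j$,

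$$\operatorname{Cap}(T_{n_j})\ge\varepsilon\log j\sim\tfrac12\varepsilon\log\log n_j.\qquad∎$$
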